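# MESSAGE COMPLEXITY OF DISTRIBUTED BELLMAN-FORD UNDER LEARNED EDGE WEIGHTS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Distributed learning of shortest paths can be carried out by running the asynchronous Bellman-Ford algorithm on sample means of the edge weights. The known exponentially long executions of this algorithm rely on finely tuned weights, and we ask whether sampling noise rules them out. We show that the noise shortens them but leaves them superpolynomial. On the complete graph with $n$ nodes, i.i.d. weights and bounded buffers, the worst schedule generates $2^{(1+o(1))\sqrt{2n\log_2 n}}$ messages, and no network with independent weights of bounded density is worse. On the square grid the number is $2^{\Theta(\sqrt n)}$. We also determine the cost of reconverging when each edge, having $N$ samples, receives one more. On the worst network of bounded degree, its expectation is $\exp(\Theta(n/N^{1/3}))$ up to polynomial factors. Reconvergence thus becomes polynomial when $N$ reaches the order $(n/\log n)^3$, and not before.

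***Index Terms*—Distributed Bellman-Ford algorithm, message complexity, online learning, smoothed analysis.**

## I. INTRODUCTION

Suppose that the $n$ nodes of a network estimate the weights of their edges from samples and use the asynchronous Bellman-Ford algorithm to compute their estimated distances to a destination. Messages may be delayed arbitrarily. The question is how many messages can be exchanged before the computation ends.

### I-A. The Effect of Sampling Noise on Message Complexity

The DBFL policy of Tehrani and Zhao [1] works in this way, and its analysis charges $O(n^2)$ messages to each run of Bellman-Ford. For worst-case weights, no polynomial bound holds for all schedules [2], [3]. The standard examples, however, need differences between route lengths that form a geometric progression, which any noticeable noise destroys. Since a learning policy only ever runs Bellman-Ford on noisy weights, one might expect it to be safe.

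We settle this question for the two kinds of runs that such a policy makes. The first is a *cold start* from infinite distance estimates. With $m$ edges and bounded buffers, we prove that the expected cost of the worst schedule is at most
$$2^{\sqrt{2n\log_2(4m/n)}}$$
times a polynomial. The complete graph with i.i.d. weights attains this bound, including the constant in the exponent. The order of the exponent is attained by the grid and, for each degree bound $d\ge4$, by a suitable graph. In particular, the count used in [1] fails under arbitrary schedules even when the weights are i.i.d. and nearly equal.

The square root has a simple explanation. An execution of length $2^k$ needs $k$ nearly tied cycles, the $r$th tied to about $r$ bits of precision. This is a coincidence of $k^2/2$ bits. The network offers only about $n\log_2(4m/n)$ bits of choice in which to find it, namely the choice of an oriented spanning tree.

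The second kind of run is a *restart* from the previous distances after new samples arrive. Here estimates move in both directions, and a short dip in one estimate can be duplicated by every nearly tied cycle that it passes. With $N$ samples per edge, a new sample moves a weight by about $1/N$, while the accumulated noise breaks ties at the larger scale $1/\sqrt N$. We show that on networks of bounded degree, the balance of these effects gives the exponent $n/N^{1/3}$.

### I-B. Related Work

Exponential executions are classical for Ford's relaxation algorithm [4] and for asynchronous Bellman-Ford [2], [3]. From arbitrary initial states they occur even with unit weights [5]. Polynomial message bounds have been obtained by assuming random delays [6] or by accepting approximate distances [7]. Convergence times under bounded asynchrony and bounded noise are given in [8]. Here the delays are unrestricted and the computed distances are exact.

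For random weights, polynomial lower bounds were proved in [9], [10] for several specific label-correcting algorithms on specially built graphs. For arbitrary relaxation orders under random weights, we know of no earlier superpolynomial lower bound and no earlier subexponential upper bound. We also know of no analysis of restarts driven by sample means.

The closest work in technique is the smoothed analysis of local search. Michel and Scott [11] construct graphs on which 3-FLIP for Max-Cut can take $2^{\Omega(\sqrt n)}$ steps. They use random subset sums [12] to obtain the precise numbers needed for a binary counter. Our cold-start lower bounds rest on the same idea. What is added is to find the counter inside the complete graph at the optimal rate, and to prove a matching upper bound. Stretched-exponential smoothed lower bounds for policy iteration appear in [13]. Cutting an execution into windows and taking a union bound over small linear forms follows [14], although the sharp constant requires treating all scales together. Describing a path by its edges outside a shortest path tree follows [15].

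## II. PROBLEM STATEMENT

Let $G=(V,E)$ be a connected simple graph with $n\ge2$ nodes, $m$ edges, maximum degree at most $d$, and a destination $F$. Each edge produces i.i.d. samples in $[w_{\min},1]$, where $w_{\min}>0$, from a density bounded by $\phi$. Different edges are independent. The model is *homogeneous* if all edges have the same fixed density. Let $w_e$ be the mean of the first $N$ samples of edge $e$, and $w'_e$ the mean of the first $N+1$. For $N=1$, $w$ is the usual model of independent random weights.

Each node $i\ne F$ stores the last value $D_{ij}$ received from each neighbor $j$ and maintains
$$D_i=\min_j\,[w_{ij}+D_{ij}],\tag{1}$$
while $D_F=0$. A change of $D_i$ is an *update*. After an update, the new value is appended to a first-in first-out queue on each link leaving $i$. A queue holds at most $b$ values and discards its oldest value on overflow. A scheduler that knows the weights repeatedly delivers the head of a nonempty queue. To *flush* a link $j\to i$ is to deliver its whole queue, after which $D_{ij}=D_j$.

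We study two quantities, each a maximum over all schedules.

- **Cold start.** Initially all $D_{ij}$ are infinite and $F$ has queued the value $0$ on its links. Let $U$ be the maximum number of updates. For $b=1$, this is the maximum number of successful relaxations in Ford's algorithm.
- **Restart.** The algorithm has converged for $w$ and all queues are empty. Then $w'$ replaces $w$ and every node other than $F$ re-evaluates (1). Let $R$ be the maximum number of updates from that moment on.

Every update other than an initial re-evaluation consumes a message, and every update creates at most $d$ messages. Update counts and message counts therefore agree up to polynomial factors.

A path is a walk without repeated nodes and may consist of a single node. We write $w(P)$ for the sum of $w$ over a walk or edge set $P$, and likewise for other functions on edges. Logarithms are to base 2. The positive constants $c,C$ may change from line to line. They depend only on $\phi$, $w_{\min}$ and, in the homogeneous model, the common density.

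## III. DISTRIBUTED BELLMAN-FORD UNDER FIXED WEIGHTS

This section gives three deterministic lemmas that are needed in Sec. IV. The first is the classical counter [2]–[4]. The other two bound the length of a run in terms of near-ties.

A *diamond* is an even cycle with two opposite nodes marked as entry and exit, and with its two halves marked as upper and lower. Its *gap* is the weight of the upper half minus that of the lower half. Node-disjoint diamonds are *in series* if $F$ is joined to the first entry, and each exit to the next entry, by disjoint paths that otherwise avoid the diamonds.

*Lemma 1:* If $k$ diamonds in series have gaps with $g_r>\sum_{s>r}g_s$ for $1\le r\le k$, then $U\ge2^k$ for every $b$.

*Proof:* List the $2^k$ routes from $F$ to the last exit lexicographically, with upper halves before lower halves. By the gap condition, if two routes reach a node along different prefixes, the later route has the strictly lighter prefix. Take the routes in turn and flush the links of each in order. By induction, every node of the current route then holds the weight of its current prefix. The last exit is thus updated once per route. ■

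For $D\in(\mathbb R\cup\{\infty\})^V$, define the *slack* of an edge $ij$ as $\big|w_{ij}-|D_i-D_j|\big|$, or as $\infty$ if $D_i$ or $D_j$ is infinite. Let $G(D,\epsilon)$ be the spanning subgraph of edges with slack at most $\epsilon$. Let $\mathrm{cr}(D,\epsilon)$ be its cycle rank, that is, the number of its edges outside a maximal forest.

*Lemma 2:* In a cold start, estimates only decrease, and finite estimates are at most $n$. Suppose that a time interval begins with estimates $D$, that no estimate becomes finite during it, and that none decreases by more than $\epsilon$ in total. Then the interval contains at most $2bmn\,2^{\mathrm{cr}(D,\epsilon)}$ updates.

*Proof:* Estimates only decrease because the queues preserve order. Each update is triggered by a message, which comes from $F$ or from an earlier update. Along such a chain of updates the values increase with time, so no node appears twice. Hence every finite estimate is the weight of a path and is at most $n$.

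Trace an update in the interval back to one of the at most $2bm$ messages queued at the beginning. Suppose that the chain assigns values $y_0,y_1,\dots$ to nodes $v_0,v_1,\dots$. Then $y_t\in[D_{v_t}-\epsilon,D_{v_t}]$ and $y_t-y_{t-1}=w_{v_{t-1}v_t}$, so the chain is a path in $G(D,\epsilon)$. The initial message and this path determine the update. Two paths with the same ends differ by an element of the binary cycle space. Thus at most $n2^{\mathrm{cr}(D,\epsilon)}$ paths start at $v_0$. ■

For a restart, let $D^*$ be the distance vector and $\mathcal T$ a shortest path tree for $w$, rooted at $F$. Give a walk $P$ from $u$ to $i$ the *value* $D_u^*+w'(P)$. Let $D_i^-$ be the least value of a walk ending at $i$. Let $D_i^+$ be the greatest value of a path in $\mathcal T$ from an ancestor of $i$, possibly $i$ itself, to $i$. Call a walk $P$ from $u$ to $i$ *live* if
$$D_u^-+w'(P)\le D_i^+.$$
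The number $W$ of live walks is finite since $w_{\min}>0$.

*Lemma 3:* For every $b\le\infty$, we have $R\le W^2$.

*Proof:* Let $W_i$ count the live walks ending at $i$. We have $D_i^-\le D_i^*\le D_i^+$. Moreover, $D_i^-\le w'_{ij}+D_j^-$ for every neighbor $j$, and $D_i^+\ge w'_{ij}+D_j^+$ when $j$ is the parent of $i$. By induction, every estimate held by $i$ lies in $[D_i^-,D_i^+]$ and is the value of a walk ending at $i$. That walk is live, so $i$ holds at most $W_i$ distinct estimates.

Let $X_i(t)$ count the updates that change the truth of the inequality $D_i\le t$. It vanishes unless $D_i^-\le t<D_i^+$. Apart from the initial re-evaluation, each such update comes from a delivery that changes the truth of $D_{ij}\le t-w'_{ij}$ for some $j$. The successive values of $D_{ij}$ form a subsequence of those of $D_j$. Therefore
$$X_i(t)\le \mathbf 1[t\ge D_i^-]\Big(1+\sum_jX_j(t-w'_{ij})\Big).$$
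Unfolding this recursion bounds $X_i(t)$ by the number of walks $P$, from any node $u$ to $i$, with $t-w'(P)\ge D_u^-$. For $t<D_i^+$ these walks are live, so $X_i(t)\le W_i$.

Each update of $i$ is counted by $X_i(t)$ when $t$ is the smaller of its old and new estimates. Hence $R\le\sum_iW_i^2\le W^2$. ■

## IV. DISTRIBUTED BELLMAN-FORD UNDER LEARNED WEIGHTS

Besides standard concentration inequalities and the Berry–Esseen theorem, we use three published results.

**(F1)** [16] If independent variables $X_i$ have densities at most $\phi$ and $\sum a_i^2=1$, then $\sum a_iX_i$ has density at most $\sqrt2\phi$. Consequently, a signed sum of $j$ distinct weights $w_e$ has density at most $\phi_N/\sqrt j$, where $\phi_N=\sqrt{2N}\phi$.

**(F2)** (Local limit theorem [17, Ch. VII].) For i.i.d. variables with bounded density and finite variance, the densities of the standardized sums converge uniformly to the normal density.

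**(F3)** (Suen's inequality [18].) Consider finitely many events $A_\alpha$, each determined by a specified subset of a family of independent variables. For $\alpha\ne\beta$, write $\alpha\sim\beta$ if these subsets meet. Put
$$\mu=\sum_\alpha\Pr(A_\alpha),\qquad \nu=\sum_{\{\alpha,\beta\}:\,\alpha\sim\beta}\Pr(A_\alpha\cap A_\beta),\qquad \delta=\max_\alpha\sum_{\beta\sim\alpha}\Pr(A_\beta).$$
The probability that none of the events occurs is at most $\exp(-\min\{\mu^2/(8\nu),\,\mu/(6\delta),\,\mu/2\})$.

### IV-A. An Upper Bound for the Cold Start

*Theorem 1:* Let $H=n\log(4m/n)$. For every network, every $N$ and every finite $b$,
$$\mathbb E[U]\le 54\,b\,\phi_N\,m^2n^4\,2^{\sqrt{2H}}.$$

*Proof:* Put $\epsilon_s=2^{-s}/(2nm\phi_N)$. Call an integer $k\ge0$ *good* if for every vector $D$ there is an $s\in\{0,\dots,k\}$ with $\mathrm{cr}(D,\epsilon_s)\le k-s$. We first show that
$$\Pr(k\text{ is not good})\le2^{H-k(k+1)/2}.\tag{2}$$

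Suppose that $\mathrm{cr}(D,\epsilon_s)\ge k-s+1$ for some $D$ and all $s\le k$. Let $\mathcal S$ be a spanning tree built by Kruskal's algorithm in order of increasing slack. For every $\epsilon$, the edges of $\mathcal S$ in $G(D,\epsilon)$ form a maximal forest of $G(D,\epsilon)$. We can therefore choose distinct edges $e_k,e_{k-1},\dots,e_0$ outside $\mathcal S$, in this order, with $e_s\in G(D,\epsilon_s)$.

Orient each edge of $\mathcal S$ toward the larger value of $D$, breaking ties arbitrarily. Define $\psi$ by $\psi_F=0$ and $\psi_i-\psi_j=w_{ij}$ for each oriented tree edge $j\to i$. The tree path between the ends of $e_s=uv$ lies in $G(D,\epsilon_s)$. Adding up the slacks on this path and on $e_s$ gives
$$\big|w_{e_s}-|\psi_u-\psi_v|\big|\le n\epsilon_s.\tag{3}$$

Now fix an oriented spanning tree and the edges $e_0,\dots,e_k$, and condition on the tree weights. This fixes $\psi$. The events (3) are then independent, with probabilities at most $2n\epsilon_s\phi_N=2^{-s}/m$. There are at most $m^{k+1}$ choices of the edges. A spanning tree is determined by the parent of each node, so there are at most $2^n\prod_i\deg(i)\le2^H$ oriented spanning trees. A union bound gives (2).

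Next suppose that $k$ is good, and cut any execution into windows as follows. At the beginning of a window, choose $s$ for the current vector $D$ as in the definition. End the window with the first update that either makes an estimate finite or brings the total decrease within the window above $\epsilon_s$. By Lemma 2, the window has at most $2bmn2^{k-s}+1\le3bmn2^{k-s}$ updates.

At most $n$ windows end in the first way or at the end of the execution. Over the other windows $\sum\epsilon_s\le n^2$, because finite estimates lie in $[0,n]$. Summing over all windows, we get $\sum2^{-s}\le n+2n^3m\phi_N\le 3n^3m\phi_N$. Hence
$$U\le9b\phi_Nm^2n^4\,2^k.$$

Let $K$ be the least good integer and $k_0=\lceil\sqrt{2H}\rceil$. By (2), $\Pr(K>k_0+j)\le4^{-j}$ for $j\ge0$. Thus
$$\mathbb E[2^K]\le2^{k_0}+\sum_{j\ge0}2^{k_0+j}4^{-j}\le6\cdot2^{\sqrt{2H}},$$
which proves the theorem. ■

Some bound on the buffers is necessary. Take $b=\infty$ and $k$ four-cycles in series. Pass every value announced by an entry to both middle nodes, and then deliver the two queues into the exit in decreasing order of the resulting estimate. Route weights are almost surely distinct, so each cycle doubles the number of updates and $U\ge2^k$.

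### IV-B. Matching Lower Bounds for the Cold Start

In this subsection the model is homogeneous. For a given $k$ and $1\le r\le k$, put
$$h_r=\frac{2^{-r}}{k+1},\qquad I_r=\frac{h_r}{\sqrt N}\,[k-r+1,\;k-r+2].$$
If $g_r\in I_r$ for all $r$, then $\sum_{s>r}g_s\le(k-r+1)N^{-1/2}\sum_{s>r}h_s<g_r$. So these gaps, and any subsequence of them, satisfy the condition of Lemma 1.

*Lemma 4:* There is a constant $L_0\ge6$ with the following property. Let $\alpha,\beta$ be diamonds with $L\ge L_0$ edges each, of which $J<L$ are shared. Let $A_\alpha,A_\beta$ be the events that their gaps lie in $I_r$, and let $p=\Pr(A_\alpha)=\Pr(A_\beta)$. Then
$$p\ge\frac{c\,h_r}{\sqrt L},\qquad \Pr(A_\beta\mid A_\alpha)\le Cp\sqrt{\frac L{L-J}}.$$

*Proof:* If $g$ is the gap of $\alpha$, then $Ng$ is a sum of $NL/2$ i.i.d. differences of two samples. By (F2), $g\sqrt{2N/L}$ has density at least $c$ on $[0,1]$ once $L\ge L_0$. The interval $\sqrt{2N/L}\,I_r$ lies in $[0,1]$ and has length $h_r\sqrt{2/L}$. This proves the first bound.

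For the second, condition on all weights of $\alpha$ and apply (F1) to the other $L-J$ edges of $\beta$. The conditional probability is at most $\sqrt2\phi h_r/\sqrt{L-J}$, and the first bound completes the proof. ■

*Theorem 2:* Let $G$ be the complete graph in the homogeneous model, and let $\log(bN)=o(\sqrt{n\log n})$. Then, with probability tending to one,
$$\log U=(1+o(1))\sqrt{2n\log n}.$$
The lower bound holds for all $b$ and $N$.

*Proof:* The upper bound follows from Theorem 1 and Markov's inequality. For the lower bound, fix $\eta\in(0,1/2)$ and set
$$q=\lceil\eta n\rceil,\qquad k=\big\lfloor\sqrt{2(1-2\eta)\,n\log n}\big\rfloor.$$
Let $L_r$ be the least even integer that is at least $r/\log(q/2)+L_0$. Then
$$\max_{r\le k}L_r=O\big(\sqrt{n/\log n}\big),\qquad \sum_{r\le k}L_r=(1-2\eta+o(1))\,n.\tag{4}$$

Fix $r$ and a set $Q$ of $q$ nodes, and write $L=L_r$. Each ordered tuple of $L$ distinct nodes of $Q$ defines a diamond, listed from its entry along its upper half. We apply (F3) to the events $A_\alpha$ for these tuples. There are at least $(q/2)^L\ge2^r(q/2)^6$ tuples, so Lemma 4 gives $\mu\ge q^2$ for large $n$.

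For fixed $\alpha$, the average over all $\beta$ of the number $J$ of shared edges is $\zeta=L^2/\binom q2$. Hence $\delta\le\zeta\mu$. For $1\le J<L$ we have $L/(L-J)\le2J$, so Lemma 4 gives $\Pr(A_\beta\mid A_\alpha)\le CpJ$. Only $2L$ tuples have $J=L$. Since $\zeta\mu\ge L^2$, it follows that
$$\nu\le\mu\,(C\zeta\mu+2L)\le C\zeta\mu^2.$$
By (F3) and (4), the probability that $Q$ contains no diamond with $L_r$ edges and gap in $I_r$ is at most
$$\exp(-cq^2/L^2)\le\exp(-c\eta^2n\log n).$$

There are at most $k2^n$ pairs $(r,Q)$. With probability tending to one, every $Q$ therefore contains such a diamond for every $r$. On this event, choose node-disjoint diamonds avoiding $F$ for $r=1,\dots,k$ in turn. By (4), at least $q$ unused nodes remain at each step. Join the diamonds in series by single edges. Lemma 1 gives $U\ge2^k$, and $\eta$ was arbitrary. ■

The next theorem shows that the exponent in Theorem 1 also has the right order for sparse networks.

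*Theorem 3:* In the homogeneous model with $\log(bN)=O(\sqrt n)$, the following hold with probability tending to one.

(a) On the $\sqrt n\times\sqrt n$ grid, $\log U=\Theta(\sqrt n)$.

(b) For each $d$ with $4\le d\le n$, on a suitable $n$-node graph of maximum degree at most $d$, $\log U=\Theta(\sqrt{n\log d})$.

*Proof:* The upper bounds follow from Theorem 1 and Markov's inequality. For the lower bounds, take $d=4$ in (a). We exhibit $\Theta(\sqrt{n\log d})$ disjoint subgraphs, called *cells*, joined in series from $F$. For some $L=\Theta(\sqrt{n/\log d})$ and an absolute constant $\kappa>0$, each cell will have at most $dL$ edges and contain at least $d^{\kappa L}$ diamonds. These diamonds have $L$ edges each, distinct edge sets, and a common entry and exit.

For (a), let $a=\sqrt n$ and $t=\lfloor(a-2)/4\rfloor$. The cells are strips of four consecutive rows on the larger side of the row of $F$. In a strip, start from the boundary cycle of the two middle rows, with opposite corners as entry and exit. In each middle row, consider the $2t$ edges that join columns $2s$ and $2s+1$ for $1\le s\le2t$. Replace exactly $t$ of them by three-edge detours through the adjacent outer row. This gives $\binom{2t}t^2\ge4^t$ diamonds with $L=2a+4t$. The detours avoid the first and last columns, along which the strips are joined alternately.

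For (b), we may assume $d\le n^{1/4}$, since this changes $\log d$ by at most a constant factor. Put $t=\lceil\sqrt{n/\log d}\,/d\rceil$. A cell consists of an entry and an exit joined by two strings of $t$ cliques $K_d$. Each clique has two distinct ports, linked to the preceding and following parts of its string by single edges. Choosing a Hamiltonian path between the ports of every clique gives $((d-2)!)^{2t}$ diamonds with $L=2td+2$. Join $\lfloor(n-1)/L\rfloor$ cells in series by single edges, and append the remaining nodes as a path.

In both cases, a given diamond shares more than $(1-\gamma)L$ edges with at most
$$(e/\gamma)^{\gamma L}(ed/\gamma)^{\gamma L}$$
diamonds of its cell, as one sees by choosing the edges to delete and to add. For a small absolute constant $\gamma$, this is at most $d^{\kappa L/2}$. A greedy choice thus gives at least $d^{\kappa L/2}$ diamonds per cell, any two of which share at most $(1-\gamma)L$ edges.

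Choose $k=\Theta(\sqrt{n\log d})$, no larger than the number of cells, with $2^k\le d^{\kappa L/4}$. Let $Y_r$ count the chosen diamonds of cell $r$ whose gap lies in $I_r$. For large $n$, Lemma 4 gives
$$\mathbb E Y_r\ge1,\qquad \mathbb E Y_r^2\le\mathbb EY_r+C\gamma^{-1/2}(\mathbb EY_r)^2.$$
Hence $\Pr(Y_r>0)\ge(\mathbb EY_r)^2/\mathbb EY_r^2\ge c$. The cells are independent, so with probability tending to one at least $ck/2$ of them have $Y_r>0$. Cross the other cells by fixed paths and apply Lemma 1. ■

### IV-C. Analysis of the Restart

A learning policy restarts Bellman-Ford many times, with increasing $N$. The next theorem shows how quickly these restarts become cheap. It needs no bound on the buffers, and it allows ties between the true mean costs of routes.

*Theorem 4:* Let $1\le b\le\infty$.

(a) For every network and every $N\ge1$,
$$\mathbb E[R]\le2n^6\exp\!\big(Cn\,(d^2/N)^{1/3}\big).$$

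(b) For every large $n$, there is an $n$-node planar graph of maximum degree 3 with the following property. In the homogeneous model, whenever $x=n/N^{1/3}\ge C$,
$$\mathbb E[R]\ge2^{cx}\qquad\text{and}\qquad\Pr\big(R\ge2^{cx^{3/4}}\big)\ge1/128.$$

*Proof of (a):* Let $\xi=w'-w$. If $X_e$ is the new sample of $e$, then $\xi_e=(X_e-w_e)/(N+1)$. For $e=ij$, put $\rho_e=w_e-|D_i^*-D_j^*|$. This is nonnegative and vanishes on $\mathcal T$. Every walk $P$ from $u$ to $i$ satisfies
$$D_u^*+w'(P)\ge D_i^*+\rho(P)+\xi(P),\tag{5}$$
with equality when $P$ is a path in $\mathcal T$ directed away from the root. Define
$$Z=\max_{\text{paths }P}\big(|\xi(P)|-\tfrac12\rho(P)\big)\in[0,n/N].$$
The minimum defining $D_i^-$ is attained by a path, so (5) gives $D_i^*-Z\le D_i^-\le D_i^+\le D_i^*+Z$. A live path therefore has $\rho(P)+\xi(P)\le2Z$. Since $-\xi(P)\le Z+\rho(P)/2$, it has
$$\rho(P)\le6Z.\tag{6}$$

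We next reduce walks to paths. Erasing the loops of a live walk ending at $i$ leaves a live path. The erased steps have total weight at most $D_i^+-D_i^-\le2n/N$, so there are at most $M=2n/(Nw_{\min})$ of them. The walk is determined by the path, the positions of the erased steps, and the neighbor chosen at each erased step. Put $\theta=(d^2/N)^{1/6}$. Each live path arises from at most
$$\Gamma=\Big(\frac{ed(n+M)}M\Big)^M\le(2edN)^M\le\exp(Cn\theta^2)$$
live walks, where the last step uses $\ln(2edN)\le C(dN)^{2/3}$.

Let $\lambda=\theta N$ and, with $P$ ranging over all paths, put
$$\Lambda=\sum_Pe^{-\lambda\rho(P)},\qquad\Psi=\max_P\,\mathbb E\big[e^{12\lambda|\xi(P)|}\,\big|\,w\big].$$
Both are functions of $w$. By (6), $W\le\Gamma\Lambda e^{6\lambda Z}$. By the definition of $Z$,
$$e^{12\lambda Z}\le\sum_Pe^{-\lambda\rho(P)}e^{12\lambda|\xi(P)|}.$$
Lemma 3 and the Cauchy–Schwarz inequality now give
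$$\mathbb E[R]\le\Gamma^2\,\mathbb E[\Lambda^3\Psi]\le\Gamma^2\sqrt{\mathbb E[\Lambda^6]\,\mathbb E[\Psi^2]}.\tag{7}$$

To bound $\Lambda$, note that a path is determined by its ends and its edges outside $\mathcal T$. Using $(1+y)^6\le1+63y$ on $[0,1]$, we get
$$\Lambda^6\le n^{12}\prod_{e\notin\mathcal T}(1+e^{-\lambda\rho_e})^6\le n^{12}\sum_{B\subseteq E}63^{|B|}\,\mathbf 1[B\cap\mathcal T=\emptyset]\,e^{-\lambda\rho(B)}.$$
If $B\cap\mathcal T=\emptyset$, then $D^*$ equals the distance vector of $G-B$, which depends only on the weights outside $B$. Conditional on those weights, each $\rho_e$ with $e\in B$ is, on this event, nonnegative and equal to $w_e$ minus a fixed number. Integrating over the weights in $B$ gives a factor of at most $\phi_N/\lambda$ per edge. Since $m\le nd/2$ and $d/\sqrt N=\theta^3$,
$$\mathbb E[\Lambda^6]\le n^{12}(1+63\phi_N/\lambda)^m\le n^{12}\exp(63\phi\, n\theta^2).\tag{8}$$

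It remains to bound $\Psi$. If $\theta\ge1$, then $|\xi(P)|\le n/N$ gives $\Psi\le e^{12n\theta^2}$. Suppose that $\theta<1$, so that $N>d^2$, and let $S=\sum_e|w_e-\mathbb Ew_e|$. Given $w$, the $\xi_e$ are independent and lie in intervals of length $1/N$. Their conditional means have absolute values summing to at most $S/N$. Hoeffding's lemma gives
$$\Psi\le2\exp(12\theta S+18n\theta^2).$$
Now $\mathbb ES\le m/\sqrt N\le n\theta^3$, and each of the $mN$ samples changes $S$ by at most $1/N$. The moment generating function form of the bounded differences inequality gives
$$\mathbb E\,e^{24\theta S}\le\exp(24n\theta^4+72\theta^2m/N)\le\exp(96n\theta^2).$$
In both cases $\mathbb E[\Psi^2]\le4\exp(Cn\theta^2)$. Together with (7) and (8), this proves (a). ■

*Proof of (b):* The graph begins with a path from $F$ to a node $z$. This path consists of a segment $P_1$ followed by a segment $P_2$, each with $\lfloor n/4\rfloor$ edges. After $z$ comes a *tail* of at least $n/9$ four-cycles, joined in series by single edges at opposite nodes. Any remaining nodes are appended as a path.

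Fix $A>0$ and an integer $k\ge1$. Call a four-cycle *balanced* if its gap under $w'$ is at most $A/(2k)$ in absolute value. We first show that $R\ge2^k$ whenever
$$\xi(P_1)\ge A,\qquad\xi(P_2)\le-A,\qquad\text{at least $k$ four-cycles are balanced.}\tag{9}$$

The scheduler begins by delivering messages within the tail until all its internal queues are empty. This terminates by Lemma 3. Each tail node $i$ then holds $D_z^*+\ell_i$, where $\ell_i$ is its distance from $z$ under $w'$. From now on, all links that leave a tail node in the direction of $z$ are held.

For $i$ in the tail or $i=z$, define the *height* of an estimate $y$ of node $i$ as
$$y-\ell_i-D_z^*-\xi(P_2).$$
Call the estimate *high* if its height is at least $A$. All values now stored in the tail are high. Since $\ell_i\le w'_{ij}+\ell_j$, a tail node that stores only high values is itself high. A *pulse of level $a$* at a node is a moment at which its height is at most $a$, followed by a moment at which it is high.

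The scheduler creates a pulse of level $0$ at $z$ as follows. It flushes the links of $P_2$ toward $z$ in order, omitting the first. The first link's receiver still stores the old distance of its predecessor, so now $D_z\le D_z^*+\xi(P_2)$. The scheduler then delivers messages within $P_1\cup P_2$ until those queues are empty. The value that $z$ stores from the tail exceeds $D_z^*$. Hence at that point
$$D_z\ge D_z^*+\min\{\xi(P_1)+\xi(P_2),\,0\},$$
and $z$ is high by (9).

A pulse passes along a joining edge, or along the lighter half of a four-cycle, with no increase in level. It suffices to flush those links at both of its moments. A balanced four-cycle can also double a pulse. Let it have entry $u$, middle nodes $s,t$ and exit $v$, and let $u$ have a pulse of level $a$. Put $a'=a+A/(2k)$.

1. When $u$ has height at most $a$, flush $u\to s$, $u\to t$ and $s\to v$. Now $v$ has height at most $a'$.
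2. When $u$ is high, flush $u\to s$ and $s\to v$. Now $v$ is high.
3. Flush $t\to v$. Since $t$ has received nothing after step 1, $v$ again has height at most $a'$.
4. Flush $u\to t$ and $t\to v$. Now $s$, $t$ and $v$ store only high values.

The links beyond $v$ are scheduled recursively after each of these steps. This does not affect $v$ or earlier nodes, because the backward links are held. After $k$ doublings, some node has $2^k$ successive pulses of level $A/2$. Each contains an update, so $R\ge2^k$.

We now estimate the probability of (9). Let $\sigma^2$ be the variance of one sample. Take an integer $j$ with $1\le j\le cn$, and put
$$A=\frac{\sigma\sqrt{nj}}{7N}.$$
Split each of $P_1,P_2$ into $j$ blocks of at least $n/(10j)$ edges. The variables $(N+1)\xi_e$ are i.i.d. and centered, are bounded by 1, and have variance at least $\sigma^2$. By the Berry–Esseen theorem, if $c$ is small, their sum over a block is at least $\sigma\sqrt{n/(10j)}$ with probability at least $1/8$. The same holds for the negative of the sum. The first two conditions of (9) thus hold with probability at least $64^{-j}$.

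Under $w'$, the two halves of a four-cycle have i.i.d. weights of variance at most $1/(2N)$. Each lies within $1/\sqrt N$ of its mean with probability at least $1/2$. For $0<y\le1$, cut this range into at most $3/y$ intervals of length at most $y/\sqrt N$. By Cauchy–Schwarz, both halves fall in the same interval with probability at least $y/12$.

Take $y=\min\{1,A\sqrt N/(2k)\}$, and note that $nA\sqrt N=\sigma\sqrt{jx^3}/7$. The number of balanced four-cycles is binomial with mean at least $ny/108$. This mean is at least $8k$ provided that
$$k\le c_1n\qquad\text{and}\qquad k^2\le c_1\sqrt{jx^3}\tag{10}$$
for a small constant $c_1$. The third condition of (9) then holds with probability at least $1/2$ by Chebyshev's inequality, independently of the first two. Under (10), therefore,
$$\Pr(R\ge2^k)\ge\tfrac12\,64^{-j}.$$

For a small constant $c_2$, the choice $j=\lfloor c_2x\rfloor$ and $k=7j$ satisfies (10) and gives $\mathbb E[R]\ge2^{j-1}$. The choice $j=1$ and $k=\lfloor c_2x^{3/4}\rfloor$ gives the second claim. ■

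For each fixed $d\ge3$, Theorem 4 shows that $\mathbb E[R]$ is polynomial in $n$ on all networks of maximum degree $d$ if and only if $N=\Omega((n/\log n)^3)$.

It also gives a way to obtain a message bound of the kind stated in [1] under every schedule. Explore in sweeps that keep one new sample per edge. Compute the first distances only after $d^2n^3$ sweeps, using synchronized rounds on that one occasion. Restart the asynchronous algorithm after each later sweep, once the previous run has ended. Each restart then costs $O(dn^6)$ messages in expectation. A number of sweeps logarithmic in the horizon $T$ yields an expected number of Bellman-Ford messages that is logarithmic in $T$ and polynomial in $n$.

## V. CONCLUSION

Sampling noise does not make asynchronous Bellman-Ford polynomial from a cold start. With bounded buffers, it reduces the cost of the worst schedule on the worst network to $2^{(1+o(1))\sqrt{2n\log n}}$. Restarts do become polynomial, and on networks of bounded degree this takes of order $(n/\log n)^3$ samples per edge.

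The lower bounds use a scheduler that knows the weights, so they describe what can be guaranteed rather than behavior under typical delays. The analysis assumes equal sample counts and runs that do not overlap, which the policy of [1] does not enforce. The constants in the exponents of Theorems 3 and 4, and the best dependence on $d$ in Theorem 4, are not determined here.
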